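# ON THE COST OF REPRODUCING THE LAW OF AN ARBITRARY STATISTIC FROM $G_2$ MARKOV SEQUENCES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $T$ be a statistic of $m$ independent observations which takes $k\ge2$ values. Suppose that one observes instead a stationary Markov sequence with the same marginal law and an unknown transition law. The sequence satisfies Rosenblatt's condition $G_2$ and a non-singularity condition, both with given constants. For $m\ge 8$ and $\varepsilon\le 1/4$, the number of observations needed to reproduce the law of $T$ within $\varepsilon$ in total variation is shown to be, in the worst case, of exact order
$$m\log\big(\min\{\log_2k,\,m\}/\varepsilon\big).$$
At fixed accuracy, dependence therefore costs a factor $\log\log k$ in the worst decision problem with $k$ actions, until this factor reaches $\log m$. A version of the upper bound holds for stationary sequences whose $\rho$- and $\beta$-mixing coefficients are summable along the powers of two. Consequences for estimators of the density and the transition density are derived.

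*Key words*: $G_2$-Markov sequence, deficiency, $U$-statistics, Berry-Esséen bound, density estimation.

*AMS Subject Classification*: Primary 62B15, 62M05; Secondary 62G07.

## 1. Introduction

Roussas (1969), Rosenblatt (1970) and Yakowitz (1985) found that kernel estimators computed from a stationary Markov sequence behave asymptotically as they do under independence. Rates of normal approximation were studied by Prakasa Rao (1977) under Doeblin's condition, and by Basu and Sahoo (1998) under the weaker condition $G_2$. Behind this work lies a question which does not involve kernels. How many observations of such a sequence are needed to do whatever can be done with $m$ independent observations, and with what accuracy?

The standard answer is to keep widely spaced observations and couple them with independent ones (Berbee (1979), Yu (1994)). Under geometric mixing this takes about $m\log(m/\varepsilon)$ observations for an error $\varepsilon$. The logarithm has been avoided for particular procedures, for instance by Viennet (1997) and Lacour (2008) in density estimation and by Ziemann, Tu, Pappas and Matni (2024) for least squares. Blanc and Valiant (2024) give a reduction valid for arbitrary procedures, but it concerns contamination and has polynomial cost. We have found no published improvement of the coupling bound which is valid for all statistics.

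We determine the exact order for $G_2$-sequences which are non-singular in the sense of (2.2) below. It depends on the number $k$ of values of the statistic. At fixed accuracy, a test needs of order $m$ observations, a statistic with $2^b$ values ($2\le b\le m$) needs $m\log b$, and the whole sample needs $m\log m$. These orders refer to the worst case. In the language of Le Cam (1964) and Torgersen (1970), the result describes the deficiency, for $k$-decision problems, of the Markov experiment relative to the independent one.

Since the whole sample costs $m\log m$, the upper bound cannot be proved by extracting an independent sample. We average the statistic over subsamples with signed weights, and then show that the resulting signed law is nearly positive.

Section 2 contains the assumptions and the main theorem. The signed average is constructed in Section 3. The upper bound is proved in Section 4 and the lower bound in Section 5. Section 6 returns to density estimation. The symbol $\ll$ hides a constant which is absolute in Sections 3 and 4, up to the end of the proof of Theorem 4.1, and elsewhere may depend on the constants in (2.1) and (2.2).

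## 2. The Markov Assumption and the Main Theorem

All state spaces are standard Borel. The marginal law of the stationary sequence $\{X_i\}$ is $\pi$, and $Y_1,Y_2,\dots$ are independent with law $\pi$. We write $d(\cdot,\cdot)$ for the total variation distance, that is, the largest difference between the probabilities of an event.

**Assumption.** Fix an integer $n_0\ge1$ and numbers $\rho_0,\beta_0\in(0,1)$. Let $\mathcal M$ be the class of stationary Markov sequences such that
$$E\big[\{E(h(X_{n_0})\mid X_0)\}^2\big]\le\rho_0^2\,Eh^2(X_0)\quad\text{for all bounded }h\text{ with }Eh(X_0)=0,\tag{2.1}$$
$$d\big(\mathcal L(X_0,X_{n_0}),\,\pi\otimes\pi\big)\le\beta_0.\tag{2.2}$$

Condition (2.1) is $G_2$. Condition (2.2) holds with some $\beta_0<1$ unless the two laws are mutually singular. Hence every $G_2$-sequence with a transition density belongs to one of these classes.

Let $n(m,k,\varepsilon)$ be the least $n$ with the following property. For every state space and every statistic $T$ of $m$ variables with values in $\{1,\dots,k\}$, there is a randomized statistic $\tilde T$ of $n$ variables such that
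$$d\big(\mathcal L(\tilde T(X_1,\dots,X_n)),\ \mathcal L(T(Y_1,\dots,Y_m))\big)\le\varepsilon\tag{2.3}$$
for every sequence in $\mathcal M$ on that space. Thus $\tilde T$ may use neither $\pi$ nor the transition law.

**THEOREM 2.1.** *There are positive constants $c,C$, depending only on $n_0,\rho_0,\beta_0$, such that for $m\ge8$, $k\ge2$ and $0<\varepsilon\le1/4$,*
$$c\,m\log(b/\varepsilon)\le n(m,k,\varepsilon)\le C\,m\log(b/\varepsilon),\qquad b=\min\{\lfloor\log_2k\rfloor,\,m\}.$$

For a loss with values in $[0,1]$, (2.3) implies that the risks of $T$ and $\tilde T$ differ by at most $\varepsilon$ at every $\pi$.

For a strictly stationary sequence, let $\rho(j)$ be the maximal correlation between $(X_i)_{i\le0}$ and $(X_i)_{i\ge j}$. Let $\beta(j)$ be the distance $d$ between their joint law and the product of their laws. For a Markov sequence, both coefficients can be computed from the pair $(X_0,X_j)$ alone (Bradley (2005)). The next lemma is known in qualitative form (see Roberts and Rosenthal (1997)), but we need uniform constants.

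**LEMMA 2.1.** *Uniformly over $\mathcal M$, $\rho(j)+\beta(j)\ll e^{-cj}$ for some $c>0$.*

**PROOF.** Let $P$ be the $n_0$-step operator on $L^2(\pi)$ and $\Pi$ the projection on the constants. By (2.1), $\|P^j-\Pi\|\le\rho_0^j$, which settles $\rho$.

The minimum of the two measures in (2.2) has mass at least $1-\beta_0$, and its density with respect to $\pi\otimes\pi$ is at most one. Let $A$ be the integral operator with this density, and put $Q=P-A$. Then $Q$ is a sub-Markov contraction and $\|Q1\|_2\le\beta_0^{1/2}$. By positivity,
$$\|Q^{a+1}\|\le\|QP^a\|\le\beta_0^{1/2}+\rho_0^a<1$$
for a suitable $a$. So $\|Q^j\|$ decreases geometrically. Now
$$P^j-\Pi=Q^j(I-\Pi)+\sum_{i<j}Q^iA\,(P^{j-1-i}-\Pi).$$
Regard each term as a signed measure on pairs of states. The first has total mass at most $2\|Q^j\|$ in absolute value. The $i$-th term of the sum has Hilbert–Schmidt norm at most $\|Q^i\|\rho_0^{j-1-i}$, which bounds the $L^1(\pi\otimes\pi)$ norm of its density. Hence $\beta(jn_0)$ decreases geometrically, and $\beta$ is non-increasing. ∎

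## 3. A Signed Average over Subsamples

In this section $\{X_i\}$ is any strictly stationary sequence. Fix an integer $t\ge1$ and put
$$t_h=t\lfloor(3/2)^h\rfloor,\qquad \rho_*=\sum_{h\ge1}\rho(t_h),\qquad\beta_*=\sum_{h\ge1}\beta(t_h).$$
We assume $\rho_*\le1/2$.

We use a Cantor-like set of indices, as in Merlevède, Peligrad and Rio (2009). A *node* of height $0$ is a single index. A node of height $h$ is the union of two nodes of height $h-1$, its *children*, lying at distance $t_h$ from each other. Let $\nu$ be a power of two and let $V$ be the node with $\nu$ indices which begins at $1$. Then $V\subset[1,3\nu t]$. From now on a node means $V$ or one of its descendants.

Induction on the height gives, for every node $v$ and all $f_i\in L^2(\pi)$,
$$\operatorname{Var}\sum_{i\in v}f_i(X_i)\le\prod_h(1+\rho(t_h))\sum_{i\in v}\operatorname{Var}f_i(X_i)\le2\sum_{i\in v}\operatorname{Var}f_i(X_i).\tag{3.1}$$

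Let $N\le m\le\nu/4$ be powers of two. The $N$ nodes with $\ell=\nu/N$ indices are called *blocks*. **In this section we work under the law which makes the blocks independent and leaves the law of each block unchanged.** It is within distance $(N-1)\beta(t)$ of the true law.

Let $\mu_v$ be the law of $X_v=(X_i)_{i\in v}$. Consider a node $v$ of height $h\ge1$ contained in a block, with children $v',v''$. By the Hahn decomposition there is a set $G_v$ on which $\mu_v\le2\mu_{v'}\otimes\mu_{v''}$ and off which the reverse inequality holds. Then $\mu_v(G_v^c)\le\beta(t_h)+\mu_v(G_v^c)/2$, so that $\mu_v(G_v^c)\le2\beta(t_h)$.

Call $v$ *good* if $X_v\in G_v$, and *bad* otherwise. Let $\Lambda^*$ be the set of indices of $V$ which lie in no bad node, and let $\Omega=\{|\Lambda^*|\ge3\nu/4\}$. Markov's inequality gives
$$P(\Omega^c)\le8\beta_*.\tag{3.2}$$
The set $\Lambda^*$ depends on the unknown law and is not observable.

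A *transversal* of a partition is a set with at most one index in each member. A function is *degenerate* if its $\pi$-integral in each variable vanishes. We write $\|g\|$ for the norm in $L^2(\pi^r)$, and $(x)_r=x(x-1)\cdots(x-r+1)$.

**LEMMA 3.1.** *Let the partition $\mathcal P$ be obtained from the blocks by $s$ successive splittings of a node into its children. Let $\mathcal G$ be the event that all the split nodes are good. If $M$ is a real function on the $r$-point transversals of $\mathcal P$, and $g$ is bounded, symmetric and degenerate, then*
$$E\Big[1_{\mathcal G}\Big(\sum_IM(I)g(X_I)\Big)^2\Big]\le2^{s+r}\|g\|^2\sum_IM(I)^2.$$

**PROOF.** Apply the definition of $G_v$ at each splitting. The law of $X_V$ restricted to $\mathcal G$ is then at most $2^s\bigotimes_{v\in\mathcal P}\mu_v$.

Under this product law, group the sets $I$ according to the $r$ members of $\mathcal P$ which they meet. Different groups are orthogonal, by degeneracy. By (3.1), the map $(f_i)_{i\in v}\mapsto\sum_{i\in v}f_i(X_i)$ on centred functions has norm at most $\sqrt2$. The sum over one group is the image of the array $(M(I)g)_I$ under the tensor product of $r$ such maps, and this product has norm at most $2^{r/2}$. ∎

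Let $\Lambda\subset V$ with $|\Lambda|\ge\nu/2$, and let $K$ be a power of two with $N<K\le m$. There are $4K$ nodes of size $\nu/(4K)$. Let $\mathcal N_K$ be the family of those which meet $\Lambda$, so that $|\mathcal N_K|\ge2K$.

Starting from the blocks, split successively every node of size greater than $\nu/(4K)$ which meets $\Lambda$. This takes fewer than $4K$ splittings and gives a partition $\mathcal P_K\supset\mathcal N_K$. These partitions become finer as $K$ increases. The family $\mathcal N_K$ determines $\mathcal P_K$ and all the earlier families.

The following construction uses polynomial extrapolation, in the spirit of the generalized jackknife of Schucany, Gray and Owen (1971).

**LEMMA 3.2.** *For each such $\Lambda$ there is a signed measure $D_\Lambda$ on the $m$-subsets of $V$ for which the functions*
$$M_r(I)=\binom mr^{-1}\sum_{A\supset I}D_\Lambda(A),\qquad|I|=r,$$
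*have the following properties.*

*(a) For $0\le r\le N$, $M_r$ is the uniform probability on the $r$-point transversals of the blocks.*

*(b) For $N<r\le m$, let $K$ be the least power of two with $K\ge r$. Then $M_r$ depends on $\Lambda$ only through $\mathcal N_K$, is carried by the transversals of $\mathcal P_K$, and satisfies $\sum_IM_r(I)^2\le64^K(17K/\nu)^r$.*

**PROOF.** We construct signed measures $D^K$ on $K$-sets for $K=N,2N,\dots,m$, and take $D_\Lambda=D^m$. Under $D^N$, one index is chosen uniformly and independently from each block.

Let $w_K(0),\dots,w_K(K)$ be the Lagrange weights for which $\sum_iw_K(i)p(i)=p(2K)$ for every polynomial $p$ of degree at most $K$. Explicitly,
$$|w_K(i)|=\binom{2K}K\binom Ki\frac K{2K-i},\qquad\text{so}\qquad\sum_i|w_K(i)|\le8^K.$$
The measure $D^{2K}$ is obtained by applying the following signed kernel to a set $S$ distributed as $D^K$.

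1. Draw $2K$ auxiliary indices one at a time. Each is uniform on the union of those nodes of $\mathcal N_{2K}$ which contain no index of $S$ and no index already drawn in this step. Call the resulting set $Z$.
2. With weight $w_K(i)$, $0\le i\le K$, let $A$ be the union of a uniform $i$-subset of $S$ and an independent uniform $(2K-i)$-subset of $Z$.

At every draw at least $4K-3K$ nodes of size $\nu/(8K)$ are available. So no index has conditional probability greater than $8/\nu$. By induction, $D^{2K}$ depends only on $\mathcal N_{2K}$ and is carried by transversals of $\mathcal P_{2K}$.

Let $I$ have $a$ points in $S$ and $a'$ points in $Z$, where $|I|=a+a'=r\le K$. Given $S,Z,i$, the probability that $I\subset A$ is
$$\frac{(i)_a\,(2K-i)_{a'}}{(K)_a\,(2K)_{a'}}.$$
This is a polynomial in $i$ of degree $r$. Its value at $i=2K$ is $0$ if $a'>0$, and $\binom{2K}r/\binom Kr$ if $a'=0$. Hence $\binom Kr^{-1}\sum_{A\supset I}D^K(A)$ is the same for all $K\ge\max(r,N)$. This proves (a) and the first two assertions of (b).

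Replace $w_K$ by the probability proportional to $|w_K|$. The construction then gives a probability $\bar D^K$, and $|D^K|\le8^{N+2N+\dots+K/2}\bar D^K\le8^K\bar D^K$. A given set of $a$ indices lies in the initial set with probability at most $(N/\nu)^a$. Fewer than $2K$ auxiliary indices are drawn in forming $\bar D^K$. So, given the initial set, a given set of $a'$ indices is among them with probability at most $(16K/\nu)^{a'}$.

By the binomial theorem, $\bar D^K(A\supset I)\le(17K/\nu)^r$. Therefore $\max|M_r|\le8^K(17K/\nu)^r$, while $\sum_I|M_r(I)|\le8^K$. ∎

Let $\varphi$ be a bounded symmetric function of $m$ variables. Define
$$\Psi_\Lambda(\varphi)=\sum_AD_\Lambda(A)\varphi(X_A),\qquad\Psi(\varphi)=\max_{|\Lambda|\ge3\nu/4}\ \min_{|\Lambda'|\ge3\nu/4}\Psi_{\Lambda\cap\Lambda'}(\varphi).\tag{3.3}$$
The statistic $\Psi(\varphi)$ does not involve the unknown law. It compares each candidate for $\Lambda^*$ with every rival, a device familiar from estimation by tests (Birgé (1983)).

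The decomposition of Hoeffding (1961) gives bounded, symmetric, degenerate functions $g_r$ with $g_0=E\varphi(Y_1,\dots,Y_m)$ and
$$\varphi(x_1,\dots,x_m)=\sum_{I\subset\{1,\dots,m\}}g_{|I|}(x_I),\qquad\sigma^2:=\operatorname{Var}\varphi(Y_1,\dots,Y_m)=\sum_{r\ge1}\binom mr\|g_r\|^2.$$
For $0\le R\le N$ put
$$H_R(\varphi;X)=\sum_{r=0}^R\binom mr\operatorname*{Ave}_{I}\,g_r(X_I),\tag{3.4}$$
where the average is over the $r$-point transversals of the blocks.

**THEOREM 3.1.** *Under the conditions of this section, if $\nu\ge2^{38}m$ and $0\le R\le N$, then*
$$E\big[1_\Omega\{\Psi(\varphi)-H_R(\varphi;X)\}^2\big]\le2^{-R}\sigma^2.$$

**PROOF.** On $\Omega$ we may take $\Lambda=\Lambda^*$ in the maximum in (3.3), or $\Lambda'=\Lambda^*$ in the minimum. So $\Psi(\varphi)$ lies between the least and the greatest of the numbers $\Psi_\Lambda(\varphi)$ with $\Lambda\subset\Lambda^*$ and $|\Lambda|\ge\nu/2$. Moreover
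$$\Psi_\Lambda(\varphi)=\sum_{r=0}^m\binom mr\sum_IM_r(I)g_r(X_I),$$
and by Lemma 3.2(a) the terms with $r\le R$ add up to $H_R$. On $\Omega$, let $\xi_r$ be the maximum of $|\sum_IM_r(I)g_r(X_I)|$ over these sets $\Lambda$. Put $\xi_r=0$ off $\Omega$.

Suppose $r>N$, and let $K<2r$ be as in Lemma 3.2(b). There are at most $2^{4K}$ possible families $\mathcal N_K$. If $\Lambda\subset\Lambda^*$, all nodes split in forming $\mathcal P_K$ are good. We bound the maximum of the squares by their sum over the families and apply Lemma 3.1:
$$E\xi_r^2\le2^{4K}\,2^{4K+r}\,64^K(17K/\nu)^r\|g_r\|^2\le(2^{35}r/\nu)^r\|g_r\|^2.$$
The last bound also holds for $1\le r\le N$. In that case Lemma 3.1 applies with $s=0$, and the number of transversals is $\binom Nr\ell^r\ge(\nu/r)^r$.

Since $\binom mr\le(4m/r)^r$ and $\nu\ge2^{38}m$, we obtain $\binom mr^2E\xi_r^2\le2^{-r}\binom mr\|g_r\|^2$. By the Cauchy–Schwarz inequality,
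$$\sum_{r>R}\binom mr(E\xi_r^2)^{1/2}\le2^{-R/2}\sigma.$$
Minkowski's inequality completes the proof. ∎

## 4. Speed of Convergence to the Law under Independence

We shall apply $\Psi$ to the indicators of the values of $T$. There may be very many values, so the negative parts must be controlled in $L^1$, with a constant close to one. Two lemmas do this. The first removes the dependence within a block, and the second compares (3.4) with an ordinary $U$-statistic.

**LEMMA 4.1.** *Let $\{X_i\}$ be strictly stationary with $\rho_*\le1/2$, and let $v$ be a node. For $f\in L^1(\pi)$ and real $a$,*
$$E\Big|a+\sum_{i\in v}f(X_i)\Big|\le(1+8\rho_*)\,E\Big|a+\sum_{i\in v}f(Y_i)\Big|.$$

**PROOF.** Let $|v|=\ell=2^{h_0}$. Let $z_h$ be the characteristic function, at a fixed point $x$, of the sum of the $f(X_i)$ over a node of height $h$. Put $y_h=1-|z_h|^2$. The maximal correlation bound also holds for complex variables, so
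$$|z_h-z_{h-1}^2|\le\rho(t_h)\,y_{h-1}.$$
It follows that $|z_h|\le1-y_{h-1}/2$, and that $y_h\le2(1-|z_h|)\le2(1+\rho(t_h))y_{h-1}$. Hence $y_{h-1}\le2^hy_0$. With $B=\ell/2^h$,
$$|z_h^B-z_{h-1}^{2B}|\le\rho(t_h)\,By_{h-1}(1-y_{h-1}/2)^{B-1}\le2\rho(t_h)\min(1,\ell y_0).$$
Sum over $h$ and use $\min(1,\ell y_0)\le2\{1-(1-y_0)^\ell\}$. This gives
$$|z_{h_0}-z_0^\ell|\le4\rho_*(1-|z_0|^{2\ell}).\tag{4.1}$$

Let $S=\sum_{i\in v} f(Y_i)$ and let $S'$ be an independent copy. The characteristic function of $S-S'$ is $|z_0|^{2\ell}$. Now $|u|$ is a constant multiple of $\int(1-\cos xu)x^{-2}dx$. By (4.1), the two expectations in the lemma therefore differ by at most $4\rho_*E|S-S'|\le8\rho_*E|a+S|$. ∎

For the second lemma we need two classical results.

**RESULT 4.1** (Chebyshev, Markov; see Borwein and Erdélyi (1995)). *Let $p$ be a real polynomial of degree at most $R$ with $|p|\le1$ on $[-1,1]$. Then $|p'|\le R^2$ on $[-1,1]$, and $|p(1+2\eta)|\le\exp(2R\sqrt\eta)$ for $\eta\ge0$.*

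By the Hahn–Banach theorem, the same bounds hold for polynomials with values in a real normed space. For their use on functions of low degree, see Eskenazis and Ivanisvili (2020).

**RESULT 4.2** (Bonami (1970), with Hölder's inequality). *A polynomial $Z$ of degree $j$ in independent uniform signs satisfies $(EZ^2)^{1/2}\le3^jE|Z|$.*

**LEMMA 4.2.** *Let $R$ exceed a suitable absolute constant, let $N\ge R^{20}$ and $\ell\ge NR^9$, and put $\nu'=\lceil(1+R^{-4})N\ell\rceil$. Define $F$ as in (3.4), but with independent variables $Y_i$ and with the average taken over all $r$-subsets of $\{1,\dots,\nu'\}$. Then*
$$E|H_R(\varphi;Y)|\le\{1+O(1/R)\}\,E|F|.$$

**PROOF.** *Step 1.* Consider any sum $G=\sum_{|I|\le R}G_I$, where $I\subset\{1,\dots,\nu'\}$ and $G_I$ is a bounded degenerate function of $Y_I$. Put $G(s)=\sum_IG_I\prod_{i\in I}s_i$. For $s\in[0,1]^{\nu'}$ this is an average of conditional expectations of $G$, so $E|G(s)|\le E|G|$.

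For $s\in[-\eta,1+\eta]^{\nu'}$, apply Result 4.1 in $L^1$ to the polynomial $\tau\mapsto G\big(\tfrac12+\tau(s-\tfrac12)/(1+2\eta)\big)$. We obtain
$$E|G(s)|\le\exp(2R\sqrt\eta)\,E|G|.\tag{4.2}$$

Put $a_J=\sum_{I\supset J}G_I$, so that $G(1+u)=\sum_Ja_J\prod_{i\in J}u_i$. Let $e=(e_i)$ be any vector of signs and let $e_J=\prod_{i\in J}e_i$. By (4.2), the polynomial $\tau\mapsto G(1+\tau e/(4R^2))$ has norm at most $3E|G|$ on $[-1,1]$. Bound its $j$-th derivative by Result 4.1. Then average over the signs and use Result 4.2. The two steps give
$$E\Big|\sum_{|J|=j}e_Ja_J\Big|\le3(4R^4)^jE|G|,\qquad E\Big(\sum_{|J|=j}a_J^2\Big)^{1/2}\le3(12R^4)^jE|G|.\tag{4.3}$$
For a set function $c$, write $\hat c(J)=\sum_{I\subset J}(-1)^{|J\setminus I|}c(I)$. By Möbius inversion,
$$\sum_Ic(I)G_I=\sum_J\hat c(J)a_J.\tag{4.4}$$

*Step 2.* Give the indices independent labels, uniform on a set of size $N'\ge R$ and independent of $Y$. Let $\delta(I)$ be the indicator that the labels on $I$ are distinct. Let $1\le j=|J|\le R$. If some label occurs exactly once in $J$, the terms of $\hat\delta(J)$ cancel in pairs. Otherwise at least $j/2$ of the labels repeat an earlier one. Hence
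$$|\hat\delta(J)|\le2^j,\qquad P(\hat\delta(J)\ne0)\le2^j(R/N')^{j/2}.\tag{4.5}$$

First take $N'=\nu'$, and put $\lambda(I)=E\delta(I)=(\nu')_r/\nu'^{\,r}$ for $|I|=r$. Then $\hat\lambda(\emptyset)=1$. Also $\hat\lambda(J)$ depends only on $j$, and is at most $4^j(R/\nu')^{j/2}$ in absolute value. Write $F=\sum F_I$ as in Step 1. By (4.4) and the first part of (4.3) with all signs positive,
$$E\Big|\sum_I\lambda(I)F_I-F\Big|\ll R^{-1}E|F|.$$
Let $\theta=\nu'/(N\ell)$, so that $1\le\theta\le1+2R^{-4}$. From now on take $G_I=\theta^{|I|}\lambda(I)F_I$. By (4.2),
$$E|G|\le\{1+O(1/R)\}E|F|.\tag{4.6}$$

*Step 3.* Now take $N'=N$, and put $c(I)=\delta(I)N^r/(N)_r$ for $|I|=r$. For $I\subset J$, the conditional expectation of $c(J)$ given the labels on $I$ is $c(I)$. So $\hat c(J)$ is the orthogonal projection of $c(J)$ on the functions which are degenerate in every label of $J$. In particular the $\hat c(J)$ are orthogonal, $\hat c(\emptyset)=1$, and $\hat c(J)=0$ when $j=1$.

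The functions $\delta(J)$ and $\hat\delta(J)$ have the same projection, and $N^j/(N)_j\le2$. Thus (4.5) gives $E\hat c(J)^2\le4\cdot8^j(R/N)^{j/2}$. Integrate first over the labels, and use (4.4) and the second part of (4.3):
$$E\Big|\sum_Ic(I)G_I-G\Big|\le6\sum_{j\ge2}\{34R^4(R/N)^{1/4}\}^jE|G|\ll R^{-1}E|G|.\tag{4.7}$$

*Step 4.* The number of indices with a given label has mean $\theta\ell$ and variance at most $2\ell$. By Chebyshev's inequality, every label occurs at least $\ell$ times, except with probability at most $2NR^8/\ell\le2/R$.

Fix such a labelling and retain the first $\ell$ indices of each label. Take the conditional expectation of $\sum c(I)G_I$ given the retained variables. Only the transversals of the $N$ retained groups survive, and the coefficient of $\binom mr g_r(Y_I)$ is
$$\frac{N^r}{(N)_r}\,\theta^r\,\frac{(\nu')_r}{\nu'^{\,r}}\binom{\nu'}r^{-1}=\Big\{\binom Nr\ell^r\Big\}^{-1}.$$
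The conditional expectation therefore has the law of $H_R(\varphi;Y)$. By Jensen's inequality,
$$(1-2/R)\,E|H_R(\varphi;Y)|\le E\Big|\sum_Ic(I)G_I\Big|.$$
Together with (4.6) and (4.7), this proves the lemma. ∎

**THEOREM 4.1.** *There are absolute constants $R_0,C_0$ with the following property. Let $R\ge R_0$ and $t\ge1$ be integers, and let $n\ge2^{41}mt$. For every statistic $T$ of $m$ variables with $k\le2^{R/2}$ values there is a randomized statistic $\tilde T$ of $n$ variables such that (2.3) holds with $\varepsilon=C_0/R$ for every strictly stationary sequence satisfying*
$$\rho_*+\beta_*\le R^{-51}.$$

**PROOF.** If $m<R^{50}$, apply $T$ to $X_t,X_{2t},\dots,X_{mt}$. The error is at most $m\beta(t)\le1/R$.

Otherwise increase $m$ to the next power of two by adding unused arguments. Put $\nu=2^{38}m$, so that $V\subset[1,n]$. Let $N$ be the power of two in $[R^{20},2R^{20})$. The conditions of Theorem 3.1 and Lemma 4.2 then hold. At a cost $N\beta(t)\ll1/R$ we may suppose that the blocks are independent.

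Let $\varphi_a$ be the symmetrization of $1\{T=a\}$, and let $p_a=E\varphi_a(Y_1,\dots,Y_m)$. Its variance is at most $p_a$, and $\sum_a\sqrt{p_a}\le\sqrt k$. Consider the vectors
$$u=(\Psi(\varphi_a))_{a\le k},\qquad H=(H_R(\varphi_a;X))_{a\le k},$$
and write $|\cdot|_1$ for the sum of the absolute values of the coordinates. We have $EH=p$ and $\sum_aH_a=1$. By Theorem 3.1,
$$E\,1_\Omega|u-H|_1\le(k2^{-R})^{1/2}\le2^{-R/4}.\tag{4.8}$$

Next we bound $E|H|_1$. Given all blocks but one, $H_a$ has the form considered in Lemma 4.1. Replace the blocks one at a time by independent samples, and then apply Lemma 4.2. This gives
$$E|H_a|\le(1+8\rho_*)^N\{1+O(1/R)\}E|F_a|,$$
where $F_a$ is the function $F$ belonging to $\varphi_a$.

Let $U_a$ be the average of $\varphi_a$ over all $m$-subsets of $Y_1,\dots,Y_{\nu'}$. It is non-negative with mean $p_a$, and $F_a$ is its part of degree at most $R$. By orthogonality and the inequality $\binom mr/\binom{\nu'}r\le2^{-r}$, we have $E(U_a-F_a)^2\le2^{-R}p_a$. Hence $E|F_a|\le p_a+(2^{-R}p_a)^{1/2}$. Summing over $a$,
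$$E|H|_1\le1+O(1/R).\tag{4.9}$$

Let $q=u_+/|u_+|_1$, or any fixed probability vector if $u_+=0$. **Draw $\tilde T$ from $q$.** We have
$$|q-u|_1\le2|u_-|_1+\Big|\sum_au_a-1\Big|\le2|H_-|_1+3|u-H|_1,$$
and $2|H_-|_1=|H|_1-1$. Off $\Omega$ we use instead $|q-H|_1\le2+(|H|_1-1)$. Therefore
$$|Eq-p|_1\le E|q-H|_1\le4E\,1_\Omega|u-H|_1+2P(\Omega^c)+E|H|_1-1.$$
By (3.2), (4.8) and (4.9), this is $O(1/R)$. Since $Eq$ is the law of $\tilde T$, the theorem follows. ∎

**REMARK.** The Markov property was not used. If $\sum_j\{\rho(2^j)+\beta(2^j)\}<\infty$, then $\rho_*+\beta_*\to0$ as $t\to\infty$. For fixed $k$ and $\varepsilon$, a constant multiple of $m$ observations then suffices.

**PROOF OF THE UPPER BOUND IN THEOREM 2.1.** If $b=m$, use observations at spacing $t\ll\log(m/\varepsilon)$, chosen by Lemma 2.1 so that $m\beta(t)\le\varepsilon$.

Otherwise take $R=\lceil\max\{R_0,\,2\log_2k,\,C_0/\varepsilon\}\rceil\ll b/\varepsilon$. Since $t_h\ge th$, Lemma 2.1 gives $\rho_*+\beta_*\ll e^{-ct}$. So Theorem 4.1 applies to all of $\mathcal M$ with some $t\ll\log R\ll\log(b/\varepsilon)$. ∎

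## 5. Sharpness of the Rate

We prove the lower bound in Theorem 2.1. Suppose that $n$ observations suffice.

First consider independent sequences of zeros and ones, and let $T$ indicate that a one occurs. Compare $\pi(1)=0$ with $\pi(1)=1/m$. The two laws of $T$ are at distance at least $1-1/e$, and the two laws of the data are at distance at most $n/m$. Hence
$$n/m\ge1-1/e-2\varepsilon\ge1/8.\tag{5.1}$$

The main example uses rare long excursions. They change the marginal law in proportion to their length, but change the likelihood of the data only in proportion to their number.

*The sequences.* Put
$$\gamma=\min\{1/20,\ \rho_0^2/4,\ \beta_0/4\},\qquad L=\lceil8n/m\rceil,\qquad\Delta=\gamma^L.$$
The states are $0$ and the pairs $(j,i)$ with $1\le j\le b$ and $1\le i\le L$. The states with a given $j$ form the $j$-th *ladder*. For $\omega\in\{0,1\}^b$ define
$$w_j(l)=\frac{\gamma^l}{mL}\quad(1\le l<L),\qquad w_j(L)=\frac{\omega_j\Delta}{mL},\qquad\pi(j,i)=\sum_{l\ge i}w_j(l),$$
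and give the remaining mass to $0$. States of zero mass are ignored.

From $0$ the sequence moves to $(j,1)$ with probability $\pi(j,1)/\pi(0)$. From $(j,i)$, $i<L$, it moves to $(j,i+1)$ with probability $\pi(j,i+1)/\pi(j,i)\le\gamma$. All other moves lead to $0$. The law $\pi$ is stationary.

The $j$-th ladder has mass $x_j=x+\omega_j\Delta/m\le2\gamma/(mL)$, where $x$ does not depend on $\omega$. Since $b\le m$,
$$W:=\sum_j\pi(j,1)\le1-\pi(0)\le2\gamma/L\le1/10.\tag{5.2}$$

These sequences belong to $\mathcal M$. Indeed, from any state the next state is non-zero with probability at most $3\gamma$. For a function $h$ put $h_0=h-h(0)$. Two applications of the Cauchy–Schwarz inequality give
$$\operatorname{Var}E(h(X_1)\mid X_0)\le3\gamma\,Eh_0^2(X_0)\le\frac{3\gamma}{\pi(0)}\operatorname{Var}h(X_0)\le\rho_0^2\operatorname{Var}h(X_0).$$
Also $\mathcal L(X_0,X_1)$ and $\pi\otimes\pi$ both give mass at least $1-4\gamma$ to $(0,0)$. Thus (2.1) and (2.2) hold at lag one, and hence at lag $n_0$.

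*The likelihood.* Let $X^+$ be the path, with its times, from the last visit to $0$ at or before time $1$ to the first visit to $0$ at or after time $n$. It determines $X_1,\dots,X_n$. A possible path with $z$ steps from $0$ to $0$ has $z\le n$, and its probability is
$$\pi(0)\Big(1-\frac W{\pi(0)}\Big)^z\prod\frac{w_j(l)}{\pi(0)}.$$
The product is over the excursions, with $j$ the ladder and $l$ the length.

Change one coordinate $\omega_j$ from $0$ to $1$, and put $v=\Delta/(mL)$. Then $W$ increases by $v$ and $\pi(0)$ decreases by $vL$. No factor in the product decreases. By (5.2), the factor $\pi(0)$ is multiplied by at least $1-2vL$, and $1-W/\pi(0)$ by at least $1-2v$. So the probability of every path is multiplied by at least
$$1-2v(n+L)\ge1-\Delta/2,\tag{5.3}$$
where we used $L\ge8n/m$ and $m\ge8$.

*The statistic.* Let $T=(T_1,\dots,T_b)$, where $T_j$ indicates that none of $Y_1,\dots,Y_m$ lies on the $j$-th ladder. It has at most $2^b\le k$ values. We may suppose that $\tilde T$ also takes values in $\{0,1\}^b$.

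Choose $\omega$ uniformly at random. Put $c_j=1-\Delta/2$ if $\omega_j=0$ and $c_j=-1$ if $\omega_j=1$, and let
$$Z=\sum_jc_jT_j,\qquad\tilde Z=\sum_jc_j\tilde T_j.$$
By (2.3), the laws of $Z$ and $\tilde Z$ are within distance $\varepsilon$.

By (5.3), $E(c_j\mid X^+,\ \omega_i\text{ for }i\ne j)\le0$. Given $X^+$ and $\tilde T$, the partial sums of $\tilde Z$ therefore form a supermartingale, whose martingale part has variance at most $b$. Hence
$$E\tilde Z\le0,\qquad P(\tilde Z\ge b\Delta/10)\le\frac{100}{b\Delta^2}.\tag{5.4}$$

On the other hand, $P(T_j=1\mid\omega)=(1-x_j)^m$. When $\omega_j=0$ this equals a number $a\ge0.9$, and when $\omega_j=1$ it is at most $ae^{-\Delta}$. As $\Delta\le1/20$,
$$EZ\ge\tfrac12\,ba\,(1-\Delta/2-e^{-\Delta})\ge b\Delta/5.$$
For $i\ne j$,
$$|(1-x_i-x_j)^m-(1-x_i)^m(1-x_j)^m|\le mx_ix_j\le1/m.$$
The $\omega_j$ are independent, so distinct terms of $Z$ have covariance at most $1/m$. Thus $\operatorname{Var}Z\le2b$, and
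$$P(Z<b\Delta/10)\le\frac{200}{b\Delta^2}.\tag{5.5}$$

Since $|Z|,|\tilde Z|\le b$, comparison of the means gives $\Delta\le10\varepsilon$. Comparison of (5.4) and (5.5), with $\varepsilon\le1/4$, gives $b\Delta^2\le400$. Therefore $\gamma^{3L}\le4000\,\varepsilon/b$, and
$$\log(b/\varepsilon)\le\log4000+3(8n/m+1)\log(1/\gamma).$$
By (5.1) the right side is $\ll n/m$. This completes the proof of Theorem 2.1. ∎

**REMARK.** These sequences satisfy Doeblin's condition uniformly. Replacing each state by a uniform point of its own unit interval gives real sequences with stationary and transition densities, and leaves the argument unchanged. The vector $\omega$ is determined by $\pi$, so the decision problem concerns the marginal law alone.

## 6. The Estimated Density and Transition Density

Let $\hat f_m=\hat f_m(x;Y_1,\dots,Y_m)$ be any estimator of the stationary density $f(x)$. It need not be of kernel type, and its tuning may depend on the data.

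**THEOREM 6.1.** *There are $c,C>0$, depending only on $n_0,\rho_0,\beta_0$, for which the following hold.*

*(a) Let $m\ge8$, and let $\hat f_m$ take its values in a fixed grid of $k\ge2$ points. For each $n$ there is a randomized estimator $\tilde f_n$ based on $X_1,\dots,X_n$ such that, for all sequences in $\mathcal M$, all real $a$ and all $s>0$,*
$$\sup_y\Big|P\Big(\frac{\tilde f_n-a}s\le y\Big)-\Phi(y)\Big|\le\sup_y\Big|P\Big(\frac{\hat f_m-a}s\le y\Big)-\Phi(y)\Big|+4(\log_2k)\,e^{-cn/m},$$
*where $\Phi$ is the standard normal distribution function.*

*(b) Let $\hat f_m$ take its values in $[0,B]$, and let $n\ge Cm$. There is an estimator $\tilde f_n$ such that, for all sequences in $\mathcal M$ with $f(x)\le B$,*
$$E(\tilde f_n-f(x))^2\le2E(\hat f_m-f(x))^2+CB^2\exp(-cn^{1/4}).$$

*Both statements also hold for the transition density $f(y\mid x)$. The given estimator is then based on $m$ independent pairs distributed as $(X_0,X_1)$, and the new one on $X_1,\dots,X_{n+1}$.*

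**PROOF.** For (a), apply Theorem 2.1 with $\varepsilon=be^{-n/(Cm)}$. If this number exceeds $1/4$, the assertion is trivial.

For (b), fix $t$ so that $\rho_*\le1/2$ and $\beta_*\le1/16$ throughout $\mathcal M$. Take $N=1$, and let $\nu$ be the largest power of two with $3\nu t\le n$. Increase $m$ to a power of two, and let $\varphi$ be the symmetrization of $\hat f_m$; this does not increase the mean square error. Let $\tilde f_n$ be $\Psi(\varphi)$ truncated to $[0,B]$. Theorem 3.1 with $R=0$ gives
$$E\,1_\Omega(\tilde f_n-f(x))^2\le2\sigma^2+2(g_0-f(x))^2\le2E(\hat f_m-f(x))^2.$$

It remains to sharpen (3.2). Let $h=\lfloor\frac12\log_2\nu\rfloor$ and $S=\nu/2^h$. All nodes of height greater than $h$ are good, except with probability at most $2S\beta(t_{h+1})$. The joint law of the $S$ nodes of height $h$ is within $S\beta(t_{h+1})$ of the product law. In each of them, the fraction of indices lying in a bad node of height at most $h$ has mean at most $1/8$. Hoeffding's inequality and Lemma 2.1 give
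$$P(\Omega^c)\le e^{-S/32}+3S\beta(t_{h+1})\ll\exp(-cn^{1/4}).$$

Finally, the sequence $(X_i,X_{i+1})$ is Markov and satisfies (2.1) and (2.2) at lag $n_0+1$. This gives the last assertion. ∎

## 7. Concluding Remarks

Theorem 2.1 concerns the worst statistic, and a particular statistic may cost less. Theorem 6.1(b) shows that for a bounded quadratic loss a constant multiple of $m$ observations suffices, if a factor two in the risk and a very small remainder are accepted. We do not know whether the same is true of every bounded metric loss.

The results concern the information contained in the observations. Our constants are very large, and the direct evaluation of (3.3) takes exponential time. The choice of $t$ also requires known values of $n_0,\rho_0,\beta_0$.
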